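\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Id}{Id}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{model}[theorem]{Model}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\begin{document}
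\title{\sffamily Sharp Convergence Rates for Perspective\\
Maximum Likelihood-Type Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perspective M-estimation, due to Combettes and M\"uller, fits a regression
vector and a family of scales by a Douglas--Rachford algorithm whose
convergence was established without a rate. We determine its worst-case
rate for piecewise linear-quadratic losses and penalties in terms of the
number $K$ of distinct scales. For $K=1$, which covers the scaled lasso and
Huber's concomitant estimator, convergence is linear for all data and all
starting points, although metric subregularity can fail. For $K\geq 2$, the
distance from the $k$th estimate to the solution set is
$O(k^{-1/2-1/(2^K-2)})$. A heteroscedastic scaled lasso attains this order
from an open set of starting points. We also show that heteroscedastic
models are solved at a linear rate for almost every observation vector.
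\end{abstract}

\section{Introduction}

The noise level in a regression problem is seldom known, and it may vary
from one group of observations to the next. It must then be estimated
together with the regression coefficients. The following setting is typical.

\begin{model}
For every $i\in\{1,\ldots,N\}$, one observes
$y_i=X_ib^\natural+o_i+\sigma_i^\natural\zeta_i\in\RR^{n_i}$. The matrix
$X_i\in\RR^{n_i\times p}$ is known, $\zeta_i$ is centered noise, and $o_i$
accounts for outliers. The unknowns are $b^\natural\in\RR^p$ and the scales
$\sigma_i^\natural\geq 0$.
\end{model}

Huber \cite{Hube81} observed that terms of the form
$\sigma\varphi((Xb-y)/\sigma)$ couple location and scale in a convex way.
Such terms also underlie the scaled lasso \cite{Sunt12} and Owen's
Huber/Berhu estimator \cite{Owen07}. Combettes and M\"uller \cite{CM20}
gathered these and many other estimators into one model, perspective
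M-estimation. They computed the proximity operators of the relevant
perspective functions and built from them a Douglas--Rachford algorithm.
Their development culminates in the statement that its iterates converge to
a solution \cite[Section~4]{CM20}. This is the result we improve. The
proximal calculus has since been extended to arbitrary base functions
\cite{BV24} and to nonlinear scalings \cite{BCS24}, so a single iteration
is well understood. Much less is known about the speed of convergence.

General results apply only in part. The fixed point residual is
$o(k^{-1/2})$ \cite{DY16}, but this does not bound the error in the
estimate. Linear convergence is known for piecewise linear-quadratic (PLQ)
objectives \cite{YH16}, under metric subregularity \cite{ACL16,DLY26}, and
under nondegeneracy or strict complementarity at the limit point
\cite{KJY26,LFP17}. However, the perspective of a quadratic function is not
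PLQ, and the other conditions can fail when a scale vanishes. For
semialgebraic data, \cite{BLT17} provides a power rate without such
conditions. Its exponent is tied to a H\"older error bound and, in our
setting, it can be exponentially small in the number of scales
(Remark~\ref{r:blt}).

In this paper we find the exact worst-case rate when the functions that
enter the model, before perspectives are taken, are PLQ. Let $K$ be the
number of distinct scales (Definition~\ref{d:K}). The distance from the
$k$th estimate to the solution set is
\begin{equation}
\begin{cases}
O(\omega^k)\ \text{for some}\ \omega\in\left]0,1\right[,
&\text{if}\ K\leq 1;\\
O\big(k^{-\frac12-\frac{1}{2^K-2}}\big),&\text{if}\ K\geq 2
\end{cases}
\end{equation}
(Theorem~\ref{t:main}), and the second bound is attained for every $K\geq2$
(Theorem~\ref{t:sharp}). The exponents $1$, $2/3$, $4/7,\ldots$ depend
neither on the sample size nor on $p$. No uniqueness or nondegeneracy is
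assumed. Theorem~\ref{t:main} also gives a criterion for linear convergence
which bears on the problem and not on the limit point, and which holds for
almost all data in heteroscedastic models (Proposition~\ref{p:generic}).
For the generalized losses of \cite{CM20} with exponent
$q\in\left]1,2\right]$ we obtain the rate $o(k^{-1/2})$. Exponents $q>2$ are
not treated, and all constants depend on the data and on the starting point.

\section{Error bounds for perspective functions}

\subsection{Notation and background}

All spaces are Euclidean, and we follow the notation of \cite{BC17}. Thus
$\Gamma_0(\RR^n)$ is the class of proper lower semicontinuous convex
functions, and $\iota_C$, $d_C$, $\proj_C$, and $N_C$ are the indicator
function, distance function, projector, and normal cone of a set $C$. The
Fenchel--Young gap of $f\in\Gamma_0(\RR^n)$ is
\begin{equation}
L_f(x,\xi)=f(x)+f^*(\xi)-\scal{x}{\xi}\geq 0.
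\end{equation}
We write $\alpha\lesssim\beta$ if $\alpha\leq c\beta$ for a constant $c$
independent of the running variable, and $\alpha\asymp\beta$ if
$\alpha\lesssim\beta\lesssim\alpha$.

A function $f\in\Gamma_0(\RR^n)$ is PLQ if $\dom f$ is a finite union of
polyhedra on each of which $f$ is a polynomial of degree at most $2$. In
that case $\dom f$ is a polyhedron, $f$ is Lipschitzian on its bounded
subsets, $f^*$ is PLQ, and $\gra\partial f$ is a finite union of polyhedra.
For $x\in\dom f$, $\partial f(x)$ is a nonempty polyhedron with support
function $f'(x;\cdot)$. Proper sums of PLQ functions are PLQ and obey the
subdifferential sum rule. See \cite[10.21, 10.22, 11.14, 12.30]{RW98}.

Hoffman's lemma \cite{Hoff52} states that the distance to a nonempty
polyhedron is at most a constant times the largest violation of its
defining inequalities. In particular,
$d_{\bigcap_jQ_j}\lesssim\sum_jd_{Q_j}$ for finitely many polyhedra with a
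common point. Robinson's theorem \cite{Robi81} implies that, if the graph of
$R\colon\RR^n\to\RR^n$ is a finite union of polyhedra and
$\zer R\neq\varnothing$, then $d_{\zer R}(v)\lesssim\|Rv\|$ whenever $\|Rv\|$
is small enough.

The perspective $\widetilde\varphi$ of $\varphi\in\Gamma_0(\RR^n)$ is the
support function of
\begin{equation}
C_\varphi=\{(\chi,\xi)\in\RR\times\RR^n\mid\chi+\varphi^*(\xi)\leq 0\}.
\end{equation}
Its value at $(\sigma,x)$ is $\sigma\varphi(x/\sigma)$ if $\sigma>0$,
$\sup\scal{x}{\dom\varphi^*}$ if $\sigma=0$, and $+\infty$ if $\sigma<0$.
Moreover \cite[Proposition~2.3]{Comb18},
\begin{equation}
\label{e:sub}
(\chi,\xi)\in\partial\widetilde\varphi(\sigma,x)\;\Leftrightarrow\;
\begin{cases}
\chi+\varphi^*(\xi)=0\ \text{and}\ x\in\sigma\partial\varphi^*(\xi),
&\text{if}\ \sigma>0;\\
\chi+\varphi^*(\xi)\leq 0\ \text{and}\ x\in N_{\dom\varphi^*}\xi,
&\text{if}\ \sigma=0.
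\end{cases}
\end{equation}

\begin{lemma}
\label{l:lin}
Let $f$ be PLQ, let $\bar\xi\in\dom f$, and set
$f^\circ=f(\bar\xi)+f'(\bar\xi;\cdot-\bar\xi)$. Then $f^\circ$ is
polyhedral, $f^\circ\leq f$, and the two domains coincide near $\bar\xi$.
Furthermore, there exists $c>0$ such that, for $\xi\in\dom f$ near $\bar\xi$,
\begin{equation}
f(\xi)-f^\circ(\xi)\leq c\|\xi-\bar\xi\|^2\quad\text{and}\quad
\partial f(\xi)\subset\partial f^\circ(\xi)+B(0;c\|\xi-\bar\xi\|).
\end{equation}
\end{lemma}
\begin{proof}
The first assertions follow from the facts recalled above. Near $\bar\xi$,
only the pieces containing $\bar\xi$ are present, and on each of them
$f-f^\circ$ is a quadratic form in $\xi-\bar\xi$. This gives the inequality.
If $h$ is a feasible direction at $\xi$, a short segment from $\xi$ in the
direction $h$ lies in one piece. Hence
$f'(\xi;h)\leq(f^\circ)'(\xi;h)+c\|\xi-\bar\xi\|\,\|h\|$. For other
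directions both sides are $+\infty$. This inequality between support
functions is the inclusion.
\end{proof}

\subsection{Growth and local models}

The following property is meant to be combined with Hoffman's lemma, as in
the approach to error bounds of \cite{ZS17}.

\begin{definition}
A function $f\in\Gamma_0(\RR^n)$ is of class $\QQ$ if, for every
$\xi\in\dom\partial f^*$, the set $\partial f^*(\xi)$ is a polyhedron and
$d^2_{\partial f^*(\xi)}\lesssim L_f(\cdot,\xi)$ on every bounded set.
\end{definition}

This class is stable under translations, positive multiples, and separable
sums. That it contains the PLQ functions is known \cite{Li95}; we recover
this below.

\begin{proposition}
\label{p:Q}
Let $\varphi\in\Gamma_0(\RR^n)$, and suppose that one of the following holds:
\begin{enumerate}
\item $\varphi$ is PLQ.
\item In some ball around each of its points, $C_\varphi$ is described by a
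finite, strictly feasible system of convex inequalities with Lipschitzian
gradients.
\end{enumerate}
Then $\widetilde\varphi$ and $\varphi$ are of class $\QQ$.
\end{proposition}
\begin{proof}
Set $C=C_\varphi$, let $z=(\chi,\xi)\in C$, and let $T$ be the tangent cone
to $C$ at $z$. We claim that $T$ is polyhedral and that
$d_C(z+h)\leq c\|h\|^2$ for $h\in T$. Since $d_C(z+h)\leq\|h\|$, only small
$h$ matter. In case (i), apply Lemma~\ref{l:lin} to $f=\varphi^*$ at $\xi$.
The polyhedron $\{(\chi',\xi')\mid\chi'+f^\circ(\xi')\leq 0\}$ contains $C$,
and its points $z+h$ are within $O(\|h\|^2)$ of $C$. Its tangent cone at $z$
is therefore $T$, and the claim follows. In case (ii), $T$ is given by the
linearized active constraints, so $z+h$ violates the constraints by
$O(\|h\|^2)$. A step of that size toward a strictly feasible point restores
feasibility.

The set $\partial\widetilde\varphi^*(z)=N_Cz$ is the polar of $T$, hence
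polyhedral. Let $w$ range over a bounded set and put $h=\proj_Tw$. Then
$\scal{w}{h}=\|h\|^2=d^2_{N_Cz}(w)$ and, for a small fixed $t>0$,
\begin{equation}
L_{\widetilde\varphi}(w,z)=\sup\scal{w}{C-z}
\geq t\|h\|^2-ct^2\|w\|\,\|h\|^2\geq t\|h\|^2/2.
\end{equation}
Thus $\widetilde\varphi$ is of class $\QQ$. Finally, if
$\chi=-\varphi^*(\xi)$, then
$L_\varphi(x,\xi)=L_{\widetilde\varphi}((1,x),z)$ and
$\{1\}\times\partial\varphi^*(\xi)=N_Cz\cap(\{1\}\times\RR^n)$. Hoffman's
lemma gives the result for $\varphi$.
\end{proof}

\begin{example}
\label{ex:Q}
Let $q\in\left]1,2\right]$, so that $q^*=q/(q-1)\geq 2$. Condition (ii) holds
for the generalized scaled lasso, Huber, and Berhu functions of
\cite[Section~2.3]{CM20}. Indeed, for suitable positive constants,
$C_\varphi$ is given respectively by
\begin{equation}
\begin{array}{l}
\chi+c\|\xi\|^{q^*}\leq\alpha;\\
\chi+c\|\xi\|^{q^*}\leq\alpha\quad\text{and}\quad\|\xi\|^2\leq\rho^2;\\
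\chi\leq\alpha\quad\text{and}\quad
\chi+\rho(\|\xi\|-c')+c(\|\xi\|-c')_+^{q^*}\leq\alpha,
\end{array}
\end{equation}
and the last constraint is inactive at $\xi=0$. Condition (ii) also holds for
$\alpha\|\cdot\|_2$, for $\tau\mapsto c\tau-(\ln\tau)/2$, and for
$\alpha_1\|\cdot\|_1+\alpha_2\|\cdot\|_q^q$ with $\alpha_2>0$, whose
conjugate is $\xi\mapsto c\sum_j(|\xi_j|-\alpha_1)_+^{q^*}$. Together with the
PLQ functions, this accounts for \cite[Examples~3.3--3.11]{CM20} whenever
$q\leq 2$.
\end{example}

The perspective of a PLQ function is in general not PLQ. It nonetheless has
an accurate PLQ model, even where the scale vanishes.

\begin{proposition}
\label{p:model}
Let $\varphi$ be PLQ and let $\bar z\in\partial\widetilde\varphi(\bar w)$.
Then there exists a PLQ function $\Phi$ such that the following hold:
\begin{enumerate}
\item $\partial\Phi^*(\bar z)$ and $\partial\widetilde\varphi^*(\bar z)$
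coincide near $\bar w$.
\item $d_{\gra\partial\Phi}(w,z)\lesssim\|w-\bar w\|^2+\|z-\bar z\|^2$ for
$(w,z)\in\gra\partial\widetilde\varphi$ near $(\bar w,\bar z)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $w=(\sigma,x)$ and $z=(\chi,\xi)$, and likewise with bars. First suppose
that $\bar\sigma>0$. Set $\bar a=\bar x/\bar\sigma$ and
\begin{equation}
\Phi(\sigma,x)=\bar\sigma\varphi\big(\bar a+(x-\sigma\bar a)/\bar\sigma\big)
+(\sigma-\bar\sigma)\varphi(\bar a).
\end{equation}
The subgradients of $\Phi$ at $(\sigma,x)$ are the pairs
$(\varphi(\bar a)-\scal{\bar a}{\xi},\xi)$ with
$\xi\in\partial\varphi(\bar a+(x-\sigma\bar a)/\bar\sigma)$. Put
$Z=\partial\varphi^*(\bar\xi)-\bar a$. Near $\bar w$, the two sets in (i) are
given by $x-\sigma\bar a\in\bar\sigma Z$ and by $x-\sigma\bar a\in\sigma Z$.
They agree because the polyhedron $Z$ coincides with a cone near $0$. For
(ii), set $a=x/\sigma$, $x'=\sigma\bar a+\bar\sigma(a-\bar a)$, and
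$\chi'=\varphi(\bar a)-\scal{\bar a}{\xi}$. Then
$(\chi',\xi)\in\partial\Phi(\sigma,x')$ and, since
$\chi=\varphi(a)-\scal{a}{\xi}$,
\begin{equation}
x-x'=(\sigma-\bar\sigma)(a-\bar a)\quad\text{and}\quad
0\leq\chi'-\chi\leq\scal{a-\bar a}{\xi-\bar\xi}.
\end{equation}

Now suppose that $\bar\sigma=0$. Apply Lemma~\ref{l:lin} to $f=\varphi^*$ at
$\bar\xi$, and let $\Phi$ be the perspective of $(f^\circ)^*$. It is the support
function of a polyhedron which, as seen in the previous proof, has the same
tangent cone at $\bar z$ as $C_\varphi$. This gives (i). For (ii), set
$\chi'=\chi+f(\xi)-f^\circ(\xi)$. If $\sigma>0$, choose
$x'\in\sigma\partial f^\circ(\xi)$ with $\|x-x'\|\leq c\sigma\|\xi-\bar\xi\|$.
If $\sigma=0$, take $x'=x$. In both cases \eqref{e:sub} yields
$(\chi',\xi)\in\partial\Phi(\sigma,x')$.
\end{proof}

\subsection{Systems of tied inequalities}

The next proof follows the reduction scheme of Wang and Pang \cite{WP94} for
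convex quadratic inequalities, in which every step halves the exponent. The
new point is that inequalities attached to a common scale are removed in a
single step.

\begin{proposition}
\label{p:tied}
Let $Q$ be a polyhedron, let $(g_i)_{i\in I}$ be finitely many PLQ functions
which are finite on $Q$, set $\eta=\max(0,\max_{i\in I}g_i)$, and suppose that
$D=\{z\in Q\mid\eta(z)=0\}\neq\varnothing$. Then the following hold on bounded
subsets of $Q$:
\begin{enumerate}
\item Suppose that some $z^\circ\in Q$ satisfies $g_i(z^\circ)<0$ for every
$i\in I$. Then $d_D\lesssim\eta$.
\item Suppose that $I$ is partitioned into $l$ classes with the following
property: for $i\neq j$ in the same class, there is a vector $a$ such that
$Q+\RR a=Q$ and, for $t\in\RR$, translating the argument by $ta$ adds $t$ to
$g_i$, subtracts $t$ from $g_j$, and leaves the other functions unchanged.
Then $d_D^{2^l}\lesssim\eta$.
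\end{enumerate}
\end{proposition}
\begin{proof}
Both claims are trivial if $I=\varnothing$.

(i): Set $c=-\max_ig_i(z^\circ)$. By convexity, $z+t(z^\circ-z)\in D$ for
$t=\eta(z)/(\eta(z)+c)$.

(ii): We use induction on $l$, and may assume that there is no $z^\circ$ as in
(i). Separating the convex set $\bigcup_{z\in Q}((g_i(z))_{i\in I}+\RR_+^I)$
from the open negative orthant, we obtain $\lambda\in\RR_+^I\setminus\{0\}$
such that
\begin{equation}
\label{e:alt}
g=\sum_{i\in I}\lambda_ig_i\geq 0\quad\text{on}\ Q.
\end{equation}
Translating along the vectors $a$ shows that $\lambda$ is constant on each
class. Hence $J=\{i\mid\lambda_i>0\}$ is a nonempty union of classes. Since
$g=0$ on $D$, Proposition~\ref{p:Q} applied to $g+\iota_Q$ shows that
$Q_1=\{z\in Q\mid g(z)=0\}$ is a polyhedron and that
$d_{Q_1}^2\lesssim g\lesssim\eta$. On $Q_1$, the convex functions
$(\lambda_ig_i)_{i\in J}$ sum to zero, so each is affine there. Therefore
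\begin{equation}
Q_2=\{z\in Q_1\mid(\forall i\in J)\ g_i(z)\leq 0\}
\end{equation}
is a polyhedron containing $D$. By Lipschitz continuity,
$\eta(\proj_{Q_1}z)\lesssim\sqrt{\eta(z)}$. Hoffman's lemma then gives
$d_{Q_2}(z)\lesssim\sqrt{\eta(z)}$, and $z'=\proj_{Q_2}z$ satisfies
$\eta(z')\lesssim\sqrt{\eta(z)}$. The system $(g_i)_{i\in I\setminus J}$ on
$Q_2$ has solution set $D$ and satisfies the hypothesis with at most $l-1$
classes. Thus $d_D(z')^{2^{l-1}}\lesssim\sqrt{\eta(z)}$, and we conclude with
$d_D(z)\leq d_{Q_2}(z)+d_D(z')$.
\end{proof}

\section{Optimization model and its scales}

We state \cite[Problem~3.1]{CM20} in the form used in
\cite[Section~4]{CM20}, where losses and penalties share one list.

\begin{problem}
\label{prob:1}
Let $\varsigma\in\Gamma_0(\RR^M)$ and $\theta\in\Gamma_0(\RR^p)$. For
$i\in\{1,\ldots,M\}$, let $\varphi_i\in\Gamma_0(\RR^{n_i})$,
$A_i\in\RR^{n_i\times p}$, and $y_i\in\RR^{n_i}$. With
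$s=(\sigma_i)_{1\leq i\leq M}$, the task is to
\begin{equation}
\underset{s\in\RR^M,\;b\in\RR^p}{\text{minimize}}\;\;
\varsigma(s)+\theta(b)+\sum_{i=1}^M\widetilde\varphi_i(\sigma_i,A_ib-y_i).
\end{equation}
We say that the problem has \emph{PLQ data} if $\varsigma$, $\theta$, and all
the $\varphi_i$ are PLQ.
\end{problem}

Let $\HH=\RR^{M+p}\times\prod_{i=1}^M\RR^{1+n_i}$, with elements
$u=(u^0,\ldots,u^M)$. Set $F(u)=\sum_{i=0}^MF_i(u^i)$, where
$F_0(s,b)=\varsigma(s)+\theta(b)$ and
$F_i(\sigma,x)=\widetilde\varphi_i(\sigma,x-y_i)$, and set
\begin{equation}
V=\big\{\big((s,b),(\sigma_1,A_1b),\ldots,(\sigma_M,A_Mb)\big)
\mid s\in\RR^M,\ b\in\RR^p\big\}.
\end{equation}
Let $S$ and $D$ be the sets of minimizers of $F+\iota_V$ and of
$F^*+\iota_{V^\perp}$. The solutions to Problem~\ref{prob:1} are the blocks
$u^0$ of the points $u\in S$. We assume throughout that a Kuhn--Tucker pair
exists, that is,
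\begin{equation}
\label{e:kt}
(\exists\,u\in V)\quad\partial F(u)\cap V^\perp\neq\varnothing.
\end{equation}
This holds in the setting of \cite{CM20}, where a solution exists and
$V\cap\ri\dom F\neq\varnothing$. By Fenchel duality,
\begin{equation}
\label{e:SD}
(\forall u\in S)(\forall z\in D)\quad
S=V\cap\partial F^*(z)\quad\text{and}\quad D=V^\perp\cap\partial F(u).
\end{equation}
For $z\in\HH$ and $i\geq 1$, we write $z^i=(\chi_i,\xi_i)$ and
$g_i(z)=\chi_i+\varphi_i^*(\xi_i)$. Thus $F_i^*(z^i)=\scal{y_i}{\xi_i}$ if
$g_i(z)\leq 0$, and $F_i^*(z^i)=+\infty$ otherwise.

\begin{definition}
\label{d:K}
Suppose that the data are PLQ. An index $i\geq 1$ is \emph{curved} if
$\varphi_i$ is not polyhedral, and the index $0$ is curved if $F_0$ is not
polyhedral. With the convention $\sigma_0=1$, two curved indices $i$ and $j$
are \emph{tied} if $\sigma_i=\sigma_j$ for every $s\in\dom\varsigma$. The
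\emph{number of scales} $K$ is the number of classes of tied curved indices.
We denote by $I$ the set of curved indices $i$ such that $\sigma_i=0$ at
\emph{every} solution. It is a union of classes, whose number we denote by
$K_0$.
\end{definition}

\begin{example}
The number $K$ can be read off the formulations in \cite[Section~3]{CM20}.
\begin{enumerate}
\item $K=1$ for the scaled lasso, for Huber's concomitant estimator with or
without a weighted $\ell^1$ penalty, for the elastic net, for the fused lasso,
and for $\nu$-support vector regression.
\item $K=2$ for Owen's Huber/Berhu estimator and for its adaptive version.
These have one perspective term per observation and one per coefficient.
\item For $q=2$, $K=N$ for the heteroscedastic scaled lasso with $N$ groups,
and $K\leq J+1$ for the heteroscedastic Huber estimator with $J$ groups.
\end{enumerate}
\end{example}

Our criterion for linear convergence is the strict complementarity condition
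\begin{equation}
\label{e:sc}
(\exists\,z\in D)(\forall i\in I)\quad g_i(z)<0.
\end{equation}

\begin{proposition}
\label{p:dual}
Suppose that the data are PLQ. Set $m=2$ if \eqref{e:sc} holds, and
$m=2^{K_0+1}$ otherwise. Then the following hold:
\begin{enumerate}
\item Let $\hat u\in S$ have a strictly positive scale at every curved index
outside $I$. Then $d_D^m\lesssim L_F(\hat u,\cdot)+d^2_{V^\perp}$ on bounded
sets.
\item If $K_0\in\{0,K\}$, then \eqref{e:sc} holds.
\end{enumerate}
\end{proposition}
\begin{proof}
A point $\hat u$ as in (i) exists because $S$ is convex. Set $G_i=F_i$ for
$i\notin I$, and $G_i(\sigma,x)=F_i(\sigma,x)+\iota_{\{0\}}(\sigma)$ for
$i\in I$. In the latter case $G_i$ is polyhedral, since
$G_i^*(\chi,\xi)=\scal{y_i}{\xi}+\iota_{\dom\varphi_i^*}(\xi)$. Let $G$ be the
separable sum of the $G_i$, and set $Q=V^\perp\cap\partial G(\hat u)$. We have
$G(\hat u)=F(\hat u)$, and $F^*$ is obtained from $G^*$ by adding the
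constraints $g_i\leq 0$, $i\in I$. Hence
\begin{equation}
D=\{z\in Q\mid(\forall i\in I)\ g_i(z)\leq 0\}.
\end{equation}

(i): We first show that each $\partial G_i(\hat u^i)$ is a polyhedron, and
that the squared distance to it is $\lesssim L_{G_i}(\hat u^i,\cdot)$ on
bounded sets. If $G_i$ is PLQ, apply Proposition~\ref{p:Q} to $G_i^*$.
Otherwise, $i\geq 1$ is curved, $i\notin I$, and
$\hat u^i=(\sigma,y_i+\sigma a)$ with $\sigma>0$. Then
$\partial G_i(\hat u^i)$ is the polyhedron defined by
$\xi\in\partial\varphi_i(a)$ and $\chi=\varphi_i(a)-\scal{a}{\xi}$. For
$(\chi,\xi)\in C_{\varphi_i}$ in a bounded set,
\begin{equation}
\sigma^{-1}L_{G_i}\big(\hat u^i,(\chi,\xi)\big)
=\varphi_i(a)-\scal{a}{\xi}-\chi\geq L_{\varphi_i}(a,\xi)
\gtrsim d^2_{\partial\varphi_i(a)}(\xi).
\end{equation}
This controls the violation of both conditions, as required.

Consequently, $Q$ is a polyhedron and, by Hoffman's lemma,
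$d_Q^2(z)\lesssim L_F(\hat u,z)+d_{V^\perp}^2(z)$ for bounded $z\in\dom F^*$.
For such $z$ and $i\in I$ we have $g_i(z)\leq 0$, and therefore
$g_i(\proj_Qz)\lesssim d_Q(z)$. The result will follow from
Proposition~\ref{p:tied}, applied at $\proj_Qz$ with $l=K_0$, once we exhibit
the vectors $a$. Let $i\neq j$ be tied indices in $I$, and define $a\in\HH$ as
follows: $a^i=(1,0)$, $a^j=(-1,0)$, $a^0$ represents the linear form
$(s,b)\mapsto\sigma_j-\sigma_i$, and the other blocks are zero. Then
$a\in V^\perp$ and $a^0\perp\dom F_0$. As $G_i^*$ and $G_j^*$ do not depend on
$\chi$, we get $Q+\RR a=Q$. Translation by $ta$ has the required effect on the
constraint functions.

(ii): The case $K_0=0$ is vacuous. Suppose that $K_0=K$, so that $G$ is
polyhedral, and that \eqref{e:sc} fails. Take $\lambda$ and $g$ as in
\eqref{e:alt}, and let $z\in D$. Then $\lambda_ig_i(z)=0$ for every $i\in I$.
The polyhedral function $\Psi=G(\hat u)+G^*+\iota_{V^\perp}$ is nonnegative
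with zero set $Q$, so $d_Q\lesssim\Psi$ by Hoffman's lemma. By \eqref{e:alt}
and Lipschitz continuity, $-g\lesssim d_Q$ on $\dom\Psi$ near $z$. Hence, for
small $t>0$, $z$ is a local, and thus global, minimizer of $\Psi+tg$. The sum
rule provides
\begin{equation}
u\in V\cap\Big(\partial G^*(z)+t\sum_{i\in I}\lambda_i\partial g_i(z)\Big)
\subset V\cap\partial F^*(z)=S.
\end{equation}
For $i\in I$, the $i$th scale of $u$ is $t\lambda_i$. Since $\lambda\neq 0$,
this contradicts the definition of $I$.
\end{proof}

\section{Algorithm and rates of convergence}

Set $P=\proj_V$. Let $\gamma>0$, let $\varepsilon\in\left]0,1\right]$, let
$(\mu_k)_{k\in\mathbb N}$ lie in $[\varepsilon,2-\varepsilon]$, and let
$v_0\in\HH$. The algorithm of \cite[Section~4]{CM20}, which is run there with
$\mu_k=1.9$, reads
\begin{equation}
\label{e:dr}
\begin{array}{l}
\text{for}\ k=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
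u_k=Pv_k\\
w_k=\prox_{\gamma F}(2u_k-v_k)\\
v_{k+1}=v_k+\mu_k(w_k-u_k).
\end{array}\right.
\end{array}
\end{equation}
The $k$th estimate is $(s_k,b_k)=u_k^0$, and its distance to the solution set
is at most $d_S(u_k)$. Multiplying $\varsigma$, $\theta$, and the $\varphi_i$
by $\gamma$ affects none of our hypotheses, so we take $\gamma=1$ in this
section.

Set $R=\prox_{\gamma F}\circ(2P-\Id)-P$. Then $-R$ is firmly nonexpansive,
$\zer R=S-D$, and $(v_k)$ is Fej\'er monotone with respect to $\zer R$ and
converges to a point $\bar v=\bar u-\bar z$, with $\bar u\in S$ and
$\bar z\in D$ \cite[Sections~26.3 and~28.3]{BC17}. Define
\begin{equation}
r_k=Rv_k=w_k-u_k,\quad z_k=u_k-v_k-r_k,\quad
\rho_k=\|r_k\|,\quad e_k=\|v_k-\bar v\|.
\end{equation}
Then $z_k\in\partial F(w_k)$, $d_V(w_k)\leq\rho_k$, and
$d_{V^\perp}(z_k)\leq\rho_k$. Let $u\in S$ and $z\in D$. Since $u_k-u\in V$ and
$u_k-v_k-z\in V^\perp$,
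\begin{equation}
\label{e:gap}
\scal{r_k}{u-z-v_k}=\rho_k^2+\scal{w_k-u}{z_k-z}
=\rho_k^2+L_F(w_k,z)+L_F(u,z_k).
\end{equation}
As in \cite{Ferc23}, we work with the growth of a duality gap instead of a
bound on the residual alone. Set $H_k=\scal{r_k}{\bar v-v_k}$ and
$\Delta_k=r_{k+1}-r_k$. By \eqref{e:gap}, $\rho_k^2\leq H_k\leq e_k\rho_k$.
Firm nonexpansiveness gives $\|\Delta_k\|^2\leq-\mu_k\scal{\Delta_k}{r_k}$.
Expanding the squares, we obtain
$e_{k+1}^2\leq e_k^2-\mu_k(2-\mu_k)H_k$ and
$\rho_{k+1}^2\leq\rho_k^2-(2/\mu_k-1)\|\Delta_k\|^2$. Thus $(e_k)$ and
$(\rho_k)$ are decreasing, and
\begin{equation}
\label{e:sums}
\sum_{j\geq k}H_j\lesssim e_k^2\quad\text{and}\quad
\sum_{j\geq k}\|\Delta_j\|^2\lesssim\rho_k^2.
\end{equation}

We first show that the estimate gains a factor $k^{-1/2}$ over the governing
sequence.

\begin{proposition}
\label{p:gain}
Suppose that $\varsigma$, $\theta$, and all the $\widetilde\varphi_i$ are of
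class $\QQ$, as is the case for PLQ data and in Example~\ref{ex:Q}. Then, for
$k\geq 1$,
\begin{equation}
\label{e:gain}
\rho_{3k}\lesssim e_k/k\quad\text{and}\quad
d_S(u_{3k})\lesssim e_k/\sqrt{k}.
\end{equation}
In particular, $d_S(u_k)=o(k^{-1/2})$.
\end{proposition}
\begin{proof}
The function $F$ is of class $\QQ$. By \eqref{e:SD} and Hoffman's lemma, $S$ is
a polyhedron and
\begin{equation}
\label{e:primal}
d_S^2(u_k)\lesssim\rho_k^2+L_F(w_k,\bar z)\leq H_k.
\end{equation}
We claim that
\begin{equation}
\label{e:energy}
T_k=\sum_{j\geq k}\rho_j^2\lesssim e_k\rho_k.
\end{equation}
To prove it, we split $r_j$ along the orthogonal subspaces
$W=\operatorname{span}(S-S)$, $W'=V\cap W^\perp$, and $V^\perp$.

On $W$ we use Raik's argument for Fej\'er monotone sequences (see
\cite[Chapter~5]{BC17}). Take $u^\circ\in\ri S$ and $c>0$ such that
$u^\circ+(W\cap B(0;c))\subset S$. The nonnegativity of \eqref{e:gap} at these
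points, with $z=\bar z$, gives
$c\|\proj_Wr_j\|\leq H_j+\scal{r_j}{u^\circ-\bar u}$. Multiply by $\mu_j$ and
sum. Since $\sum_{j\geq k}\mu_jr_j=\bar v-v_k$, we get
$\sum_{j\geq k}\|\proj_Wr_j\|\lesssim e_k$, and hence
$\sum_{j\geq k}\|\proj_Wr_j\|^2\lesssim e_k\rho_k$.

On $W'$, set $h_j=\proj_{W'}(u_j-\bar u)$. Then $\|h_j\|\leq d_S(u_j)$, so
\eqref{e:primal} and \eqref{e:sums} give
$\sum_{j\geq k}\|h_j\|^2\lesssim e_k^2$. Summation by parts and the
Cauchy--Schwarz inequality yield
\begin{equation}
\sum_{j\geq k}\mu_j\|\proj_{W'}r_j\|^2=\sum_{j\geq k}\scal{r_j}{h_{j+1}-h_j}
=-\scal{r_k}{h_k}-\sum_{j\geq k}\scal{\Delta_j}{h_{j+1}}\lesssim e_k\rho_k.
\end{equation}
So far, $\sum_{j\geq k}\|Pr_j\|^2\lesssim e_k\rho_k$.

On $V^\perp$, set $r_j'=r_j-Pr_j$ and $\ell_j=L_F(\bar u,z_j)\in[0,H_j]$. We have
$z_j-z_{j+1}=\mu_jr_j'+\Delta_j$ and $w_{j+1}\in\partial F^*(z_{j+1})$. Hence
\begin{align}
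\ell_j-\ell_{j+1}&\geq\scal{w_{j+1}-\bar u}{z_j-z_{j+1}}\nonumber\\
&=\mu_j\scal{r_{j+1}'}{r_j'}+\scal{u_{j+1}-\bar u}{\Delta_j}
+\scal{r_{j+1}}{\Delta_j}.
\end{align}
The first term is at least $\mu_j(\|r_j'\|^2-\|\Delta_j\|^2)/2$. The second
equals
$\scal{u_{j+1}-\bar u}{r_{j+1}}-\scal{u_j-\bar u}{r_j}-\mu_j\|Pr_j\|^2$. The third
is at least $(\rho_{j+1}^2-\rho_j^2)/2$. Thus
$B_j=\ell_j+\scal{u_j-\bar u}{r_j}+\rho_j^2/2$ satisfies
\begin{equation}
\mu_j\|r_j'\|^2/2\leq B_j-B_{j+1}+\mu_j\|Pr_j\|^2+\|\Delta_j\|^2.
\end{equation}
Since $|B_j|\lesssim e_j\rho_j\to 0$, summing over $j\geq k$ completes the
proof of \eqref{e:energy}.

Let $c$ now denote the constant in \eqref{e:energy}, and suppose that
$T_{2k}>0$ (otherwise $\rho_{3k}=0$). For $k\leq j<2k$, we have
$T_j-T_{j+1}=\rho_j^2\geq T_j^2/(ce_k)^2$, so
$1/T_{j+1}-1/T_j\geq 1/(ce_k)^2$. Therefore
$k\rho_{3k}^2\leq T_{2k}\leq(ce_k)^2/k$, which is the first bound. The second
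follows from \eqref{e:primal} and $H_{3k}\leq e_k\rho_{3k}$. By the
monotonicity of $(e_k)$ and $(\rho_k)$, both bounds remain true when $3k$ is
replaced by a larger index. As $e_k\to 0$, the last assertion follows.
\end{proof}

We now come to our main result.

\begin{theorem}
\label{t:main}
Suppose that Problem~\ref{prob:1} has PLQ data and that \eqref{e:kt} holds.
Then, for every starting point of \eqref{e:dr}, the following hold:
\begin{enumerate}
\item Suppose that \eqref{e:sc} holds. This is automatic if $K\leq 1$ and, more
generally, if $K_0\in\{0,K\}$. Then there exists $\omega\in\left]0,1\right[$
such that $\|u_k-\bar u\|\leq\|v_k-\bar v\|=O(\omega^k)$.
\item Suppose that \eqref{e:sc} fails. Then $1\leq K_0\leq K-1$ and, with
$\kappa=1/(2^{K_0+1}-2)$,
\begin{equation}
\label{e:rates}
\|v_k-\bar v\|=O(k^{-\kappa}),\quad d_S(u_k)=O(k^{-1/2-\kappa}),\quad
\|w_k-u_k\|=O(k^{-1-\kappa}).
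\end{equation}
\end{enumerate}
In particular, if $K\geq 2$, then \eqref{e:rates} always holds with
$\kappa=1/(2^K-2)$.
\end{theorem}
\begin{proof}
The assertions about $K_0$ follow from Proposition~\ref{p:dual}(ii). Let $m$ be
as in that proposition. The limit $\bar u$ may have vanishing scales outside
$I$, so Proposition~\ref{p:dual}(i) need not apply to it. We construct a
solution $\hat u$ to which it does apply, and which satisfies
\begin{equation}
\label{e:acute}
(\forall u\in S)\quad\scal{u-\bar u}{\hat u-\bar u}\geq 0.
\end{equation}
Let $T$ be the polyhedral cone generated by $S-\bar u$. Let $J$ be the set of
curved indices outside $I$ whose scale vanishes at $\bar u$. For $i\in J$, let
$f_i\in\HH$ represent the linear form that extracts the scale entry of the
$i$th block, and set $a_i=\proj_Tf_i$. This form is nonnegative and not
identically zero on $T$. Hence $\scal{f_i}{a_i}=\|a_i\|^2>0$ and
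$\scal{a_i}{h}\geq\scal{f_i}{h}\geq 0$ for $h\in T$. For small $t>0$, the point
$\hat u=\bar u+t\sum_{i\in J}a_i$ has the desired properties.

Fej\'er monotonicity gives
$e_j\leq 2d_{\zer R}(v_j)\leq 2(d_S(u_j)+d_D(z_j)+\rho_j)$. It then follows from
\eqref{e:primal}, Proposition~\ref{p:dual}(i), and \eqref{e:gap} that
\begin{equation}
e_j^m\lesssim\rho_j^2+L_F(w_j,\bar z)+L_F(\hat u,z_j)
=H_j+\scal{r_j}{\hat u-\bar u}.
\end{equation}
By \eqref{e:acute} with $u=\proj_Su_k$,
\begin{equation}
\sum_{j\geq k}\mu_j\scal{r_j}{\hat u-\bar u}
=\scal{\bar u-u_k}{\hat u-\bar u}\leq\|\hat u-\bar u\|\,d_S(u_k).
\end{equation}
Together with \eqref{e:sums}, this gives
\begin{equation}
\label{e:key}
E_k=\sum_{j\geq k}e_j^m\lesssim e_k^2+d_S(u_k).
\end{equation}

(i): Here $m=2$. We compare the iteration with a local model, as is done with
a linear model in \cite{KJY26}; ours is piecewise affine. For each $i\geq 1$,
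replace $\widetilde\varphi_i$ in $F$ by the function provided by
Proposition~\ref{p:model} at $(\bar u^i-(0,y_i),\bar z^i)$. This defines a PLQ
function $F^\circ$. Set $R^\circ=\prox_{F^\circ}\circ(2P-\Id)-P$ and
$\delta_k=d_{\zer R^\circ}(v_k)$. In what follows, $k$ is large.

By Proposition~\ref{p:model}(i), $\bar z\in\partial F^\circ(\bar u)$. Hence
$\bar v\in\zer R^\circ$, and
$P(\zer R^\circ)=V\cap\partial(F^\circ)^*(\bar z)$ coincides with $S$ near
$\bar u$. Therefore $d_S(u_k)\leq\delta_k$. Next, firm nonexpansiveness of
$\prox_F$ gives $\|w_k-\bar u\|^2+\|z_k-\bar z\|^2\leq e_k^2$. By
Proposition~\ref{p:model}(ii), some $(w',z')\in\gra\partial F^\circ$ lies within
$O(e_k^2)$ of $(w_k,z_k)$. Since $w'=\prox_{F^\circ}(w'+z')$,
\begin{equation}
\|Rv_k-R^\circ v_k\|=\|w_k-\prox_{F^\circ}(w_k+z_k)\|\lesssim e_k^2.
\end{equation}
Robinson's theorem gives $\delta_k\lesssim\|R^\circ v_k\|$. As $-R^\circ$ is
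firmly nonexpansive,
\begin{equation}
d^2_{\zer R^\circ}(v_k+\mu_kR^\circ v_k)
\leq\delta_k^2-\mu_k(2-\mu_k)\|R^\circ v_k\|^2.
\end{equation}
Thus there exist $\omega_0\in\left]0,1\right[$ and $c>0$ such that
$\delta_{k+1}\leq\omega_0\delta_k+ce_k^2$. Set $Y_k=\delta_k+(c+1)E_k$. Then,
by \eqref{e:key},
\begin{equation}
Y_k-Y_{k+1}\geq(1-\omega_0)\delta_k+e_k^2\gtrsim Y_k.
\end{equation}
Hence $(Y_k)$ decays geometrically, and so does $e_k^2\leq Y_k$.

(ii): Here $m\geq 4$ and $\kappa=1/(m-2)\leq 1/2$. From \eqref{e:key} and
\eqref{e:gain},
\begin{equation}
ke_{4k}^m\leq E_{3k}\lesssim e_k^2+e_k/\sqrt k\lesssim e_k^2+k^{-2\kappa}.
\end{equation}
Set $\alpha_k=k^\kappa e_k$. Since $m\kappa-1=2\kappa$, we obtain
$\alpha_{4k}^m\lesssim\alpha_k^2+1$. As $m>2$, the sequence
$(\alpha_{4^l})_{l\in\mathbb N}$ is bounded. Since $(e_k)$ is decreasing,
$e_k=O(k^{-\kappa})$. The other two rates follow from
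Proposition~\ref{p:gain}.
\end{proof}

\begin{remark}
A strictly positive lower bound on the scales, as in the smoothed model of
\cite[Section~5.1]{CM20}, forces $K_0=0$ and hence linear convergence. For
Owen's estimator, $K=2$ and $d_S(u_k)=O(1/k)$.
\end{remark}

\begin{remark}
The operator $R$ need not be metrically subregular when $K=1$. Consider the
scaled lasso with $M=p=1$, $\varsigma=0$, $\theta=\sqrt2|\cdot|$,
$\varphi_1=\|\cdot\|^2+1/2$, and $A_1b-y_1=(1-b,0)$. Every $b\in[0,1]$ is
optimal, with $\sigma_1=\sqrt2(1-b)$, and $D=\{z(0)\}$, where
$z(t)=\sqrt2\,((0,1),(0,\sqrt{1-t^2},t))$. Let $u\in S$ correspond to $b=1$.
For small $t$, $z(t)\in\partial F(u)$. The point $v=(2P-\Id)(u+z(t))$ thus
satisfies $\|Rv\|=\|Pz(t)\|=O(t^2)$, whereas $d_{\zer R}(v)\geq\sqrt2|t|$.
\end{remark}

\section{Heteroscedastic models}

\subsection{Worst-case data}

Fix $K\geq 2$. We consider the heteroscedastic scaled lasso of
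\cite[Example~3.10]{CM20} with $K$ groups of two observations, $q=2$, and
$p=K-1$. (The null penalty block included there decouples from the iteration
and is omitted.) Thus $M=K$, $\varsigma=0$, and $\varphi_i=\|\cdot\|^2+1/2$. We
take $\theta=\sqrt2\|\cdot\|_1$ and, for $b=(\beta_i)_{1\leq i\leq K-1}$,
\begin{equation}
\label{e:inst}
A_ib-y_i=(\delta_i,\delta_{i-1}),\quad\text{where}\quad
\delta_0=0,\quad\delta_i=1-\beta_i\ \ (1\leq i<K),\quad\delta_K=1.
\end{equation}
The dual problem reproduces the chain of squarings that is classical in the
theory of H\"older error bounds (see \cite{WP94}). We must show that actual
trajectories of the algorithm follow this chain.

\begin{theorem}
\label{t:sharp}
The above problem has $K$ scales and the unique solution
$\bar s=(0,\ldots,0,\sqrt2)$, $\bar b=(1,\ldots,1)$. Set $\kappa=1/(2^K-2)$.
For every $\gamma>0$ and $\varepsilon\in\left]0,1\right]$, there exists a
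nonempty open set $\Omega\subset\HH$ such that, for every $v_0\in\Omega$ and
every $(\mu_k)$ in $[\varepsilon,2-\varepsilon]$, as $k\to+\infty$,
\begin{equation}
\|v_k-\bar v\|\asymp k^{-\kappa},\quad
\|b_k-\bar b\|\asymp k^{-1/2-\kappa},\quad
\|w_k-u_k\|\asymp k^{-1-\kappa}.
\end{equation}
\end{theorem}
\begin{proof}
The function $\widetilde\varphi_i(\cdot,x)$ attains its minimum $\sqrt2\|x\|$
only at $\sigma=\sqrt2\|x\|$. After minimization in $s$, the objective divided
by $\sqrt2$ is
\begin{equation}
\sum_{i=1}^K\sqrt{\delta_i^2+\delta_{i-1}^2}+\sum_{i=1}^{K-1}|1-\delta_i|
\geq\sum_{i=1}^K\delta_i+\sum_{i=1}^{K-1}(1-\delta_i)=K,
\end{equation}
with equality exactly when $\delta_1=\cdots=\delta_{K-1}=0$. This proves the
first claim. Set $m=2^K$, and let $\mathsf e\in\HH$ be the unit vector of the
last coordinate of block $1$. The second row of $A_1$ is zero, so
$\mathsf e\in V^\perp$.

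\emph{A slow curve.} For $t$ near $0$, set $t_1=t$ and
$t_{i+1}=1-\sqrt{1-t_i^2}$, so that $a_i=(1-t_{i+1},t_i)$ is a unit vector.
Starting from $\delta_K(t)=1$, define for $i=K,\ldots,1$
\begin{equation}
\lambda_i(t)=\delta_i(t)/(1-t_{i+1})\quad\text{and}\quad
\delta_{i-1}(t)=\lambda_i(t)t_i.
\end{equation}
Then $\lambda_i(t)a_i=(\delta_i(t),\delta_{i-1}(t))$. Since $t_i$ has order
$t^{2^{i-1}}$, there are constants $c_i>0$ such that
\begin{equation}
\label{e:orders}
\delta_i(t)=(c_i+o(1))\,t^{m-2^i}\quad(0\leq i\leq K).
\end{equation}
In particular, $\lambda_i(t)\geq 0$. Let $u(t)\in V$ correspond to
$\sigma_i=\sqrt2\lambda_i(t)$ and $\beta_i=1-\delta_i(t)$. Define $z(t)$ by
$z^0(t)=(0,\sqrt2\gamma\bar b)$ and $z^i(t)=(0,\sqrt2\gamma a_i)$. The first
entry of $a_i$ and the second entry of $a_{i+1}$ sum to $1$, so
$z(t)\in V^\perp$. By \eqref{e:sub},
$z(t)\in\gamma\partial F(u(t)+\delta_0(t)\mathsf e)$. Therefore
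\begin{equation}
\label{e:curve}
v(t)=u(t)-z(t)-\delta_0(t)\mathsf e\quad\text{satisfies}\quad
Rv(t)=\delta_0(t)\mathsf e.
\end{equation}
Set $\bar v=v(0)\in\zer R$. The function
$t\mapsto\scal{\bar v-v(t)}{\mathsf e}=\sqrt2\gamma t+\delta_0(t)$ is a
diffeomorphism near $0$.

\emph{A smooth extension.} Near $\bar x=u(0)+z(0)$, block $0$ of
$\prox_{\gamma F}$ is a translation, and block $i\geq1$ is
$x^i\mapsto x^i-\proj_C(x^i-(0,y_i))$, where
$C=\{(\chi,\xi)\mid\chi+\|\xi\|^2/(4\gamma)\leq\gamma/2\}$. Let $J$ be obtained
by replacing $\proj_C$ with the nearest point map onto the boundary of $C$.
The point $\bar x^i-(0,y_i)$ lies on this paraboloid for $i<K$ and outside $C$
for $i=K$, so $J$ is smooth near $\bar x$. The outer normals to $C$ have a
strictly positive first entry. Hence
\begin{equation}
\label{e:agree}
Jx=\prox_{\gamma F}x\quad\text{if the scale entries of}\
(Jx)^1,\ldots,(Jx)^K\ \text{are nonnegative.}
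\end{equation}
Set $\widehat R=J\circ(2P-\Id)-P$. On the curve \eqref{e:curve}, the points
being projected are not interior to $C$, so $\widehat R=R$ there.

The derivative $B=J'(\bar x)$ is block diagonal and symmetric, with spectrum in
$[0,1]$. Its block $0$ is the identity. For $i\geq1$, the fixed vectors of
block $i$ are the multiples of the normal $\nu=(\sqrt2,1,0)$ and, for $i<K$,
this block is the projector onto $\RR\nu$. Set
$N=\widehat R'(\bar v)=B(2P-\Id)-P$. Since $\Id+2N=(2B-\Id)(2P-\Id)$ is
nonexpansive, $-N$ is firmly nonexpansive.

We claim that $\ker N=\RR\mathsf e$. Clearly $N\mathsf e=-B\mathsf e=0$.
Conversely, let $N(u-z)=0$ with $u\in V$ and $z\in V^\perp$. Then $B(u+z)=u$
and $(\Id-B)(u+z)=z$. As $u\perp z$ and $B(\Id-B)$ is positive semidefinite,
$B(\Id-B)(u+z)=0$, that is, $Bu=u$ and $Bz=0$. Each $u^i$, $i\geq1$, is thus a
multiple of $\nu$. The last entries force $b=0$, whence $s=0$ and $u=0$.
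Next, $z^0=0$ and $z\in V^\perp$ give $\chi_i=0$ for all $i$, and
$\xi_{i,1}+\xi_{i+1,2}=0$ for $i<K$. Finally, $z^i\perp\nu$ gives
$\xi_{i,1}=0$. Hence $z\in\RR\mathsf e$, as claimed.

Since $-N$ is monotone and $N\mathsf e=0$, the range of $N$ is orthogonal to
$\mathsf e$. Moreover, there exist $c>0$ and $\omega\in\left]0,1\right[$ such
that, for $h\perp\mathsf e$ and $\mu\in[\varepsilon,2-\varepsilon]$,
\begin{equation}
\label{e:contr}
\|h\|\leq c\|Nh\|\quad\text{and}\quad
\|h+\mu Nh\|^2\leq\|h\|^2-\mu(2-\mu)\|Nh\|^2\leq\omega^2\|h\|^2.
\end{equation}

\emph{An invariant region.} Fix $\eta>0$ with $4c\eta\leq 1$ and
$\omega+6\eta<1$. Let $U_0$ be an open ball centered at $\bar v$ on which
$\|\widehat R'-N\|\leq\eta$. Let $U\subset U_0$ be a concentric open ball so
small that each $v\in U$ can be written as $v=v(t)+h$, with $t$ near $0$,
$v(t)\in U_0$, and $h\perp\mathsf e$. Set
\begin{equation}
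\alpha(v)=\scal{\widehat Rv}{\mathsf e}\quad\text{and}\quad
\Omega=\{v\in U\mid\|\widehat Rv-\alpha(v)\mathsf e\|<\alpha(v)\}.
\end{equation}
This set is open and contains $v(t)$ for small $t>0$. Let $v=v(t)+h\in\Omega$
and $\alpha=\alpha(v)$. We have
$\|\widehat Rv-\delta_0(t)\mathsf e-Nh\|\leq\eta\|h\|$. The component
orthogonal to $\mathsf e$ gives $\|h\|/c\leq\alpha+\eta\|h\|$, so
$\|h\|\leq 2c\alpha$. The component along $\mathsf e$ gives
$|\alpha-\delta_0(t)|\leq\eta\|h\|\leq\alpha/2$. In view of \eqref{e:orders},
\begin{equation}
\label{e:close}
t>0,\quad\alpha\asymp t^{m-1},\quad\text{and}\quad
\|v-v(t)\|\lesssim t^{m-1}.
\end{equation}
For $i\geq 1$, the scale entry of block $i$ of $J(2Pv-v)$ is therefore
$\sqrt2\lambda_i(t)+O(t^{m-1})$, where $\lambda_i(t)\gtrsim t^{m-2}$. After
shrinking $U$, these entries are strictly positive, and \eqref{e:agree} gives
$R=\widehat R$ on $\Omega$.

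Now let $v^+=v+\mu Rv$, with $\mu\in[\varepsilon,2-\varepsilon]$. Then
$\|v^+-\bar v\|\leq\|v-\bar v\|$, so $v^+\in U$. Furthermore,
$\|\widehat Rv^+-(\Id+\mu N)Rv\|\leq 2\eta\|Rv\|\leq 3\eta\alpha$. By
\eqref{e:contr},
\begin{equation}
\|\widehat Rv^+-\alpha(v^+)\mathsf e\|\leq(\omega+3\eta)\alpha
<(1-3\eta)\alpha\leq\alpha(v^+).
\end{equation}
Thus $v^+\in\Omega$.

\emph{Conclusion.} If $v_0\in\Omega$, the whole sequence lies in $\Omega$. Set
$\tau_k=\scal{\bar v-v_k}{\mathsf e}$, which is comparable to the parameter $t$
of $v_k$. By \eqref{e:close}, $\tau_k>0$ and
$\tau_k-\tau_{k+1}=\mu_k\alpha(v_k)\asymp\tau_k^{m-1}$. Hence $\tau_k\to 0$ and
$\tau_{k+1}^{2-m}-\tau_k^{2-m}\asymp 1$, so $\tau_k\asymp k^{-\kappa}$. Finally,
\eqref{e:orders} and \eqref{e:close} give $\|v_k-\bar v\|\asymp\tau_k$,
$\|b_k-\bar b\|\asymp\tau_k^{m/2}$, and $\|Rv_k\|\asymp\tau_k^{m-1}$. It remains
to note that $m\kappa/2=1/2+\kappa$ and $(m-1)\kappa=1+\kappa$.
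\end{proof}

\begin{remark}
\label{r:blt}
Theorem~\ref{t:sharp} shows that none of the three exponents in
\eqref{e:rates} can be increased. Letting $K\to+\infty$, neither can the
exponent $1/2$ in Proposition~\ref{p:gain}. For comparison, the method of
\cite{BLT17} turns a bound $d_{\zer R}\lesssim\|R\,\cdot\|^\beta$ into the rate
$O(k^{-\beta/(2-2\beta)})$. In \eqref{e:inst}, the optimality conditions
determine $\xi_K,\ldots,\xi_1$ in turn, so $\zer R=\{\bar v\}$, and
\eqref{e:curve} forces $\beta\leq 1/(2^K-1)$. That method therefore yields an
exponent of at most $\kappa/2$, whereas the true exponent for $(b_k)$ is
$1/2+\kappa$. With three groups, these are $1/12$ and $2/3$.
\end{remark}

\subsection{Generic data}

Slow instances are exceptional. The next result covers
\cite[Examples~3.10 and~3.11]{CM20} with $q=2$, $\alpha_1>0$, and
$\alpha_2=0$, for every design matrix.

\begin{proposition}
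\label{p:generic}
Partition $\{1,\ldots,M\}$ into groups, and let $\varsigma$ be the indicator
function of the subspace of vectors that are constant on each group. Suppose
that $\theta$ is PLQ and coercive, and that each $\varphi_i$ is PLQ and
real-valued, with $\inf\varphi_i>0$. Then, for Lebesgue almost every
$y=(y_i)_{1\leq i\leq M}$, algorithm \eqref{e:dr} converges linearly from every
starting point.
\end{proposition}
\begin{proof}
For every $y$, the objective is coercive and $V\cap\ri\dom F\neq\varnothing$,
so \eqref{e:kt} holds. For $\xi=(\xi_i)_{1\leq i\leq M}$, set
$\Psi(\xi)=\theta^*(-\sum_iA_i^\top\xi_i)$ if
$\sum_{i\in G}\varphi_i^*(\xi_i)\leq 0$ for every group $G$, and
$\Psi(\xi)=+\infty$ otherwise. In the dual problem, the $\chi_i$ must sum to
zero over each group. Eliminating them leaves the minimization of
$\Psi+\scal{y}{\cdot}$. A minimizer $\xi$ yields a point $z\in D$, depending
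only on $\xi$, when we choose $\chi_i$ so that $g_i(z)$ is the average of
$\varphi_j^*(\xi_j)$ over the group of $i$.

By the generic nondegeneracy theorem for proper convex functions \cite{DL11},
for almost every $y$, each minimizer $\xi$ satisfies
$-y\in\ri\partial\Psi(\xi)$. Fix such $y$ and $\xi$, and the associated $z$. Let
$G$ be a group on which $g_i(z)=0$, and let $(s,b)$ be a solution. For
$i\in G$, replace $\sigma_i$ by $1$ and $y_i$ by $A_ib-a_i$, where
$a_i\in\partial\varphi_i^*(\xi_i)$. By \eqref{e:sub}, the new point forms a
Kuhn--Tucker pair with $z$ for the new data $y'$. Hence
$-y'\in\partial\Psi(\xi)$, and we can write $y=ty'+(1-t)y''$ with
$t\in\left]0,1\right[$ and $-y''\in\partial\Psi(\xi)$. Then $z$ is also a dual
solution for $y''$, and it forms a Kuhn--Tucker pair with any solution for
$y''$. For fixed $z$, the Kuhn--Tucker conditions
\begin{equation}
(s,b)\in\partial F_0^*(z^0)\quad\text{and}\quad
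(\sigma_i,A_ib-y_i)\in N_{C_{\varphi_i}}z^i\quad(1\leq i\leq M)
\end{equation}
define a convex set of triples $(s,b,y)$. The problem with data $y$ therefore
has a solution with $\sigma_i\geq t$ on $G$, so $G\cap I=\varnothing$. This
proves \eqref{e:sc}, and Theorem~\ref{t:main}(i) applies.
\end{proof}

\end{document}
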